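# NONPARAMETRIC EIGENVALUE REGULARIZATION WITH ARBITRARY EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

We study the ideal estimator of a large covariance matrix, which keeps a set of estimated eigenvectors and is told the true variance along each of them. Existing theory reaches this benchmark for the sample eigenvectors under random matrix models. We allow the eigenvectors to be any function of the full sample. For independent observations from any distribution with bounded kurtosis in all directions, and in any dimension $p$, we recover the ideal eigenvalues with a total error of any prescribed fraction of the total variance, at all but $O\{\log p\log(Np)\}$ of the sample sizes $n\le N$. This covers factor models. Some exceptional sample sizes are unavoidable. For Gaussian data with $p/n\to c<1$, we obtain two results at every sample size. Any bound that the ideal loss satisfies with probability tending to 1 is attained up to $o(p)$, which is impossible in general when $c>1$. Also, when the spectra are bounded, the loss of an arbitrary estimator can be estimated to within $o(p)$ from its own training data. The last result uses a split that holds out a vanishing fraction of one observation.

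*MSC2020 subject classifications.* Primary 62H12; secondary 62C20, 62B15.

*Key words and phrases.* Covariance matrix, data splitting, ideal estimator, nonlinear shrinkage, factor model, loss estimation.

## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$, a covariance matrix has to be regularized before it is used. One family of methods exploits structure, as in banding [Bickel and Levina (2008)], the graphical lasso [Friedman, Hastie and Tibshirani (2008)] and factor-based thresholding [Fan, Liao and Mincheva (2013)]. Another keeps the sample eigenvectors and changes only the eigenvalues [Ledoit and Wolf (2012)].

Whichever method supplies the eigenvectors, the best eigenvalues for the Frobenius and the inverse Stein's losses are the true variances in those directions. The resulting matrix is called the ideal estimator. It is hard to approximate, because the data that chose the directions give biased estimates of the variances along them.

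For the sample eigenvectors, Ledoit and Péché (2011) computed this bias when the observations are linear transformations of independent components. Recent work describes individual eigenvectors in such models [Lin and Pan (2024); arXiv:2612.09201]. Abadir, Distaso and Žikeš (2014) removed the bias by splitting the data. Lam (2016) proved that a splitting estimator, NERCOME, is asymptotically as good as the ideal one, and conjectured the same for factor models under the inverse Stein's loss. Bartz (2016), Lamrani, Bongiorno and Potters (2025) and Lamrani, Collins and Bouchaud (2025) study related cross-validation schemes.

Splitting needs no model and applies to any eigenvectors. Its efficiency theory, however, uses a random matrix limit to show that the eigenvectors from part of the data are as good as those from all of it. No such limit is available for a general distribution or a general method. We ask whether the ideal estimator can be reached without it.

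Our first contribution is a positive answer at all but very few sample sizes. We assume only independent, identically distributed observations with a known bound on the kurtosis of their linear combinations. The eigenvectors may be any measurable function of the full sample, and $p$ is unrestricted. Theorem 1 estimates the ideal eigenvalues themselves, outside a set of sample sizes of polylogarithmic size. Corollary 2 deduces efficiency at the remaining sample sizes, including under the inverse Stein's loss for factor models. Proposition 3 shows that no estimator can remove all the exceptions.

Our second contribution concerns a prescribed sample size and Gaussian data. If $p/n\to c<1$, a modified split attains, up to $o(p)$, any bound that the ideal inverse Stein's loss satisfies with probability tending to 1. This holds for every choice of eigenvectors and every covariance matrix (Theorem 4). If $c>1$, it fails for ill-conditioned covariance matrices, even with sample eigenvectors (Theorem 6).

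Our third contribution is a fractional split. For Gaussian data with $p\le cn$, $c<1$, and a bounded spectrum, it shows that any $e^{o(p)}$ bounded, data-dependent linear functionals of the covariance matrix can be estimated simultaneously (Theorem 8). In particular, the loss of any estimator with a bounded spectrum is estimable from its own training data.

Several ideas come from elsewhere. The proof of Theorem 1 is a mistake-bound argument for matrix multiplicative updates, in the tradition of Tsuda, Rätsch and Warmuth (2005), Hardt and Rothblum (2010) and Aaronson et al. (2018). Here the feedback comes from delayed held-out observations, and a whole eigenbasis is corrected at once. The pseudo-sample in Theorem 4 is sample amplification by sufficiency [Axelrod et al. (2022); see also Dharamshi et al. (2025)]. Dharamshi et al. (2024) show that one Gaussian vector with unknown covariance cannot be divided into independent pieces, and study dependent pieces instead. Our fractional split also has dependent pieces, but its training part is close in total variation to the entire sample.

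Section 2 gives the framework. Sections 3, 4 and 5 present the three contributions, and Section 6 concludes. The longer proofs are in the supplementary material at the end.

## 2. The framework and the ideal estimator

Let $y_1,y_2,\ldots$ be independent and identically distributed in $\mathbb R^p$, with mean 0 and positive definite covariance matrix $\Sigma$. Write $Y=(y_1,\ldots,y_n)$ and $S=YY^{T}/n$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We use one of two assumptions.

**(K)** $E(u^Ty_1)^4\le\kappa(u^T\Sigma u)^2$ for all $u\in\mathbb R^p$, where $\kappa\ge1$ is known.

**(G)** $y_1\sim N(0,\Sigma)$.

Assumption (K) holds for any linear transformation of independent standardized variables with bounded fourth moments. It thus includes the independent component model of Lam (2016), and that paper's factor model when the factors are independent of the noise. It also includes elliptical distributions with bounded kurtosis.

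An *eigenvector rule* is a sequence of measurable maps from $\mathbb R^{p\times n}$ to the orthogonal matrices. We write its value at $Y$ as $P_n=(p_{n1},\ldots,p_{np})$. No continuity is assumed, and the maps for different $n$ may be unrelated. The ideal estimator is

$$\widehat\Sigma_{\mathrm{Ideal},n}=P_n\operatorname{diag}(d_{n1},\ldots,d_{np})P_n^T,\qquad d_{ni}=p_{ni}^T\Sigma p_{ni}.\tag{2.1}$$

The Frobenius and the inverse Stein's losses are

$$L_F(\Sigma,D)=\|D-\Sigma\|_F^2,\qquad L_S(\Sigma,D)=\operatorname{tr}(\Sigma D^{-1})-\log\det(\Sigma D^{-1})-p.$$

As in Lam (2016), the efficiency loss is $EL=1-L(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})/L(\Sigma,\widehat\Sigma)$.

Direct calculation gives $L_S(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})=\sum_i\log d_{ni}-\log\det\Sigma$. For $D=P_n\operatorname{diag}(a_1,\ldots,a_p)P_n^T$, it also gives

$$L_F(\Sigma,D)-L_F(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})=\sum_i(a_i-d_{ni})^2,\tag{2.2}$$

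$$L_S(\Sigma,D)-L_S(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})=\sum_i\Big(\frac{d_{ni}}{a_i}-1-\log\frac{d_{ni}}{a_i}\Big).\tag{2.3}$$

For nonnegative vectors, put $H(a,b)=\sum_i(a_i^{1/2}-b_i^{1/2})^2$, so that $H^{1/2}$ is a metric. Estimators may be randomized throughout.

## 3. Efficiency without a model

### 3.1. *The estimator*

A split at $m$ estimates the ideal eigenvalues for $P_m$. We want those for $P_n$, for which no observations are left over. We therefore record the outcomes of all earlier splits in an auxiliary matrix $D_n$, and read the eigenvalues for $P_n$ from that matrix.

Fix an accuracy $\varepsilon\in(0,1]$, an error probability $\alpha\in(0,1)$ and a horizon $N$. Let $\delta=(\varepsilon/40)^{1/2}$ and $b=\lceil4\kappa/\delta^2\rceil$. Let $g$ be the smallest odd integer not less than $8\log\{(N+1)p/\alpha\}$. Put $k=gb$ and $P_0=I$.

For $m\ge0$, divide the values $(p_{mi}^Ty_j)^2$, $m<j\le m+k$, into $g$ groups of size $b$. Let $\widetilde d_{mi}$ be the median of the group means.

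Set $D_n=I$ for $n<k$. Set $D_k=p^{-1}(\sum_i\widetilde d_{0i})I$, or $D_k=I$ if this sum is zero. For $n=m+k$ with $m\ge1$, compute $a_i=p_{mi}^TD_{n-1}p_{mi}$. If all the $\widetilde d_{mi}$ are positive and

$$H(a,\widetilde d_m)>18\delta^2\sum_i\widetilde d_{mi},\tag{3.1}$$

make the update

$$\log D_n=\log D_{n-1}+\sum_i\log(\widetilde d_{mi}/a_i)\,p_{mi}p_{mi}^T.\tag{3.2}$$

Otherwise keep $D_n=D_{n-1}$. Our estimator is

$$\widehat\Sigma_n=P_n\operatorname{diag}(\widehat d_{n1},\ldots,\widehat d_{np})P_n^T,\qquad\widehat d_{ni}=p_{ni}^TD_np_{ni}.\tag{3.3}$$

It depends only on $y_1,\ldots,y_n$, has the full-sample eigenvectors, and is always positive definite.

**THEOREM 1.** *Let Assumption (K) hold, and put $\rho=p\|\Sigma\|/\operatorname{tr}\Sigma\in[1,p]$. For every eigenvector rule, with probability at least $1-\alpha$, the inequality*

$$\big\|\widehat\Sigma_n^{1/2}-\widehat\Sigma_{\mathrm{Ideal},n}^{1/2}\big\|_F^2=H(\widehat d_n,d_n)\le\varepsilon\operatorname{tr}\Sigma\tag{3.4}$$

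*holds for all $n\le N$, except for at most*

$$C\kappa\,\varepsilon^{-2}\log(e\rho)\log(2Np/\alpha)\tag{3.5}$$

*values of $n$. The constant $C$ is absolute.*

The reason is that every update brings $D_n$ closer to $\Sigma$ by a definite amount, so there can be only a few updates. If (3.4) fails at $n$, an update must occur within the next $k$ observations.

**REMARK 1.** The exceptional set depends on the data and is not known in advance. Suppose the sample size is itself random, at most $N$, independent of the observations, and takes no value with probability above $1/K$. Then (3.4) fails at that sample size with probability at most $\alpha+K^{-1}\times(3.5)$.

### 3.2. *The two losses and factor models*

**COROLLARY 2.** *Suppose (3.4) holds at $n$.*

(i) *If $\Sigma\succeq\tau I$ and each $\widehat d_{ni}$ is replaced by $\max(\widehat d_{ni},\tau)$, then*
$$0\le L_S(\Sigma,\widehat\Sigma_n)-L_S(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})\le3\varepsilon\tau^{-1}\operatorname{tr}\Sigma.$$

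(ii) *If $\Sigma\preceq\bar\tau I$ and each $\widehat d_{ni}$ is replaced by $\min(\widehat d_{ni},\bar\tau)$, then*
$$0\le L_F(\Sigma,\widehat\Sigma_n)-L_F(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})\le4\varepsilon\bar\tau\operatorname{tr}\Sigma.$$

**PROOF.** Neither truncation increases $H(\widehat d_n,d_n)$. For $a,d\ge\tau$, the inequality $\log x\ge2(1-x^{-1/2})$ gives

$$\frac da-1-\log\frac da\le(\sqrt d-\sqrt a)^2\Big(\frac1a+\frac2{\sqrt{ad}}\Big)\le\frac3\tau(\sqrt d-\sqrt a)^2.$$

For $a,d\le\bar\tau$, we have $(a-d)^2\le4\bar\tau(\sqrt d-\sqrt a)^2$. Now use (2.3) and (2.2). □

Consider a factor model $y_i=Ax_i+e_i$ with $\operatorname{tr}\Sigma=O(p)$, $\Sigma\succeq\tau I$ for a known constant $\tau$, and bounded $\kappa$. Strong and weak factors are both allowed, and their number is unrestricted. Take $N=p^2$, $\alpha=p^{-2}$ and $\varepsilon=1/\log p$.

With probability at least $1-p^{-2}$, the excess inverse Stein's loss is then $O(p/\log p)$ at all but $O(\log^4p)$ of the sample sizes $n\le p^2$. Wherever, in addition, the ideal loss is at least a constant multiple of $p$, we have $0\le EL=O(1/\log p)$.

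This gives the efficiency conjectured in Lam (2016) for a far larger class of models and eigenvectors. It is not that conjecture as stated, which concerns NERCOME itself and allows no exceptional sample sizes.

### 3.3. *Exceptional sample sizes exist*

**PROPOSITION 3.** *Let $p\ge4n$ be even. There is a rule $P_n$ with the following property. For every estimator $\widehat\Sigma$ based on $n$ observations, some distribution satisfying (K) with $\kappa=4$ and $I/2\preceq\Sigma\preceq3I$ has*
$$EL_F(\Sigma,\widehat\Sigma)\ge EL_F(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})+p/10,$$
*where $EL_F$ denotes the expected Frobenius loss.*

Thus a result at a prescribed sample size needs more than bounded kurtosis and a bounded spectrum.

## 4. Efficiency at a prescribed sample size

We now assume (G). Hold out the last $k$ observations and let $\widetilde\Sigma_2=k^{-1}\sum_{j>n-k}y_jy_j^T$. Let $O$ be an independent, uniformly distributed $n\times n$ orthogonal matrix, and put

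$$Y^*=(y_1,\ldots,y_{n-k},0,\ldots,0)\,O.$$

This matrix has $n$ columns, so the rule for sample size $n$ can be applied to it. With $P^*=P_n(Y^*)$, define

$$\widehat\Sigma^*_k=P^*\operatorname{diag}(P^{*T}\widetilde\Sigma_2P^*)P^{*T},\tag{4.1}$$

where $\operatorname{diag}$ keeps the diagonal of a matrix.

**THEOREM 4.** *Let Assumption (G) hold and let $3\le k\le(n-p)/4$. For every rule, every $\Sigma$, and all $t\ge0$ and $\delta>0$,*

$$P\{L_S(\Sigma,\widehat\Sigma_k^*)>t+\delta p\}\le e^{k^2p/(n-p)}P\{L_S(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})>t\}^{1/2}+\frac2{(k-2)\delta}.$$

*The same holds for $L_F$, with $\delta p$ replaced by $\delta\|\Sigma\|_F^2$.*

**COROLLARY 5.** *Let (G) hold and $p/n\to c<1$. Suppose the ideal inverse Stein's loss exceeds $t_n$ with probability at most $\alpha_n\to0$. Choose $k\to\infty$ with $k=o(n)$ and $k^2=o\{\log(1/\alpha_n)\}$. Then*
$$L_S(\Sigma,\widehat\Sigma_k^*)\le t_n+o_P(p).$$

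This is immediate from the theorem. In particular, if the ideal loss divided by $p$ converges in probability to a positive constant, then $EL\le o_P(1)$ when $k$ grows slowly enough. The limit need not be known, and nothing is assumed about the rule at other sample sizes.

The restriction on $c$ cannot be removed.

**THEOREM 6.** *Let (G) hold and $p/n\to c\in(1,\infty)$. There are a rule $P_n$ whose columns are eigenvectors of $S$, numbers $t_n$, and numbers $\alpha_n\to0$ with the following property. For every positive definite estimator $\widehat\Sigma$, there is a $\Sigma$ for which, with probability at least $1-\alpha_n$,*

$$L_S(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})\le t_n\qquad\text{and}\qquad L_S(\Sigma,\widehat\Sigma)\ge t_n+p-n.$$

The example has $n+1$ factors and very small noise. Its ideal loss is of order $p\log n$, so the theorem concerns the excess loss and not the ratio $EL$.

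## 5. Splitting off a fraction of one observation

Theorem 4 compares tail probabilities, and it applies the rule to a pseudo-sample. To obtain results in expectation for the observed sample, we need a split whose effect on the training data vanishes in total variation.

Write $R=\Sigma^{-1/2}S\Sigma^{-1/2}$. Under (G), the law of $R$ does not depend on $\Sigma$.

**PROPOSITION 7.** *Let (G) hold, let $k\le n-p$, and let $\beta_1,\ldots,\beta_k\ge0$. There is a randomized map, not depending on $\Sigma$, from $Y$ to a $p\times n$ matrix $Y^*$ and vectors $v_1,\ldots,v_k$, such that:*

(i) *the density of $Y^*$ with respect to the law of $Y$ is proportional to $\prod_r\det(R+\beta_rI)^{-1/2}$;*

(ii) *given $Y^*$, the $v_r$ are independent, with $v_r\sim N\{0,(\Sigma^{-1}+\beta_rS^{*-1})^{-1}\}$, where $S^*=Y^*Y^{*T}/n$.*

The value $\beta_r=0$ holds out one observation, and $\beta_r\to\infty$ holds out nothing. For large $\beta_r$, the vector $v_r$ has the wrong covariance matrix. However, a signed combination of the matrices $v_rv_r^T$ extrapolates back to $\beta=0$. This leads to the next theorem.

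**THEOREM 8.** *Let (G) hold, with $p\le cn$ for some $c<1$. Let $A_1(Y),\ldots,A_M(Y)$ be measurable symmetric matrices with $\|A_j\|\le1$, where $\log(2M)\le p$. There are statistics $T_1(Y),\ldots,T_M(Y)$ such that*

$$\sup_{\|\Sigma\|\le1}E\max_{j\le M}\big|T_j-\operatorname{tr}(\Sigma A_j)\big|\le Cp\exp\Big\{-C^{-1}\Big(\log\frac p{\log(2M)}\Big)^{1/2}\Big\},$$

*where $C$ depends only on $c$.*

The bound is $o(p)$ whenever $\log M=o(p)$. The split is explicit, but the statistics $T_j$ come from a minimax argument, and we give no efficient algorithm for them.

**COROLLARY 9.** *Let (G) hold, $p\to\infty$ and $p\le cn$ with $c<1$. Fix $K$. The following hold uniformly over $\|\Sigma\|\le1$.*

(i) *For any measurable $\widehat\Sigma(Y)$ with $\|\widehat\Sigma\|\le K$, the loss $L_F(\Sigma,\widehat\Sigma)$ can be estimated from $Y$ with expected absolute error $o(p)$. The same holds for $L_S$ if instead $\widehat\Sigma\succeq I/K$.*

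(ii) *For any rule $P_n$, some estimator with eigenvectors $P_n$ has Frobenius risk at most*
$$E\min_{a_1\ge\cdots\ge a_p}L_F\{\Sigma,P_n\operatorname{diag}(a_1,\ldots,a_p)P_n^T\}+o(p).$$

**PROOF.** For (i), apply Theorem 8 to $\widehat\Sigma/K$ or $\widehat\Sigma^{-1}/K$. The remaining unknown is $\operatorname{tr}\Sigma^2$ or $\log\det\Sigma$. The average of $(y_{2i-1}^Ty_{2i})^2$ estimates the first without bias, with variance $O(p^2/n)$. For the second, $\log\det S-\log\det\Sigma=\log\det R$ has a known law with bounded variance.

For (ii), let $A_j$ be the projection onto the first $j$ columns of $P_n$. The minimizing $a_i$ lie in $[0,1]$. With $a_{p+1}=0$, the loss equals

$$\operatorname{tr}\Sigma^2+\sum_ia_i^2-2\sum_j(a_j-a_{j+1})\operatorname{tr}(\Sigma A_j).$$

Replace $\operatorname{tr}(\Sigma A_j)$ by $T_j$ and minimize over nonincreasing sequences in $[0,1]$. The excess loss is at most $4\max_j|T_j-\operatorname{tr}(\Sigma A_j)|$. □

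## 6. Conclusion

Reaching the ideal estimator does not require a random matrix model or a particular choice of eigenvectors. Under bounded kurtosis, it can be reached for every eigenvector rule at all but polylogarithmically many sample sizes, and some exceptions are necessary. For Gaussian data at a prescribed sample size, high-probability bounds on the ideal inverse Stein's loss are always attainable when $p/n\to c<1$, and not when $c>1$.

We have not determined whether the factor $\varepsilon^{-2}$ in (3.5) is optimal. Also open are whether the order restriction in Corollary 9(ii) can be removed, and whether Corollary 5 extends to $c\ge1$ for well-conditioned $\Sigma$.

## SUPPLEMENTARY MATERIAL: PROOFS

### S.1. *Proof of Theorem 1*

Given $y_1,\ldots,y_m$, each group mean used in $\widetilde d_{mi}$ has expectation $d_{mi}$ and variance at most $\kappa d_{mi}^2/b$. Its relative error therefore exceeds $\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-g/8}$. Hence, with probability at least $1-\alpha$,

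$$|\widetilde d_{mi}/d_{mi}-1|\le\delta\qquad\text{for all }0\le m\le N,\ i\le p.\tag{S.1}$$

The rest of the proof is deterministic on this event.

Put $s=\operatorname{tr}\Sigma=\sum_id_{mi}$ and $\phi(x,z)=x\log(x/z)-x+z$. We use

$$\phi(x,z)\ge(\sqrt x-\sqrt z)^2,\qquad\phi(x,z)\le\delta^2x\ \text{ if }|z/x-1|\le\delta.\tag{S.2}$$

The first follows from $\log u\ge2(1-u^{-1/2})$. The second follows from $u-\log(1+u)\le u^2$ for $|u|\le1/2$. In particular,

$$H(d_m,\widetilde d_m)\le\delta^2s,\qquad s/2\le\sum_i\widetilde d_{mi}\le3s/2.\tag{S.3}$$

Define

$$\Phi(D)=\operatorname{tr}(\Sigma\log\Sigma-\Sigma\log D-\Sigma+D).$$

Klein's inequality gives $\Phi(D)\ge0$ for positive definite $D$. Also,

$$\Phi(D_k)=\operatorname{tr}\{\Sigma\log(p\Sigma/s)\}+\phi\Big(s,\sum_i\widetilde d_{0i}\Big)\le s(\log\rho+\delta^2).$$

*There are few updates.* Suppose one occurs at $n=m+k$, where $1\le m\le N$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$ [Bhatia (1997)]. Applied to (3.2), it gives $\operatorname{tr}D_n\le\sum_i\widetilde d_{mi}$. Since $\operatorname{tr}D_{n-1}=\sum_ia_i$,

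$$\begin{aligned}\Phi(D_{n-1})-\Phi(D_n)&\ge\sum_i\{d_{mi}\log(\widetilde d_{mi}/a_i)+a_i-\widetilde d_{mi}\}\\&=\sum_i\{\phi(d_{mi},a_i)-\phi(d_{mi},\widetilde d_{mi})\}\\&\ge H(d_m,a)-\delta^2s.\end{aligned}$$

By (3.1) and (S.3), $H(a,\widetilde d_m)>9\delta^2s$. The triangle inequality then gives $H(d_m,a)>4\delta^2s$. So each update lowers $\Phi$ by at least $3\delta^2s$, and the number $U$ of updates up to time $N+k$ satisfies

$$U\le(\log\rho+\delta^2)/(3\delta^2).$$

*Sample sizes not followed by an update are good.* Let $k\le n\le N$, and suppose there is no update at times $n+1,\ldots,n+k$. Then $D_{n+k-1}=D_n$, so the vector $a$ examined at time $n+k$ is exactly $\widehat d_n$. Condition (3.1) fails at that time, so $H(\widehat d_n,\widetilde d_n)\le27\delta^2s$ by (S.3). Therefore

$$H(\widehat d_n,d_n)\le(\sqrt{27}+1)^2\delta^2s\le\varepsilon s.$$

Each update excludes at most $k$ sample sizes, so (3.4) fails at most $k(1+U)$ times. Since $k\le C\kappa\varepsilon^{-1}\log(2Np/\alpha)$, this proves (3.5). □

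### S.2. *Proof of Proposition 3*

*An experiment with a hint.* Let $\Sigma_0=I+\Pi$, where $\Pi$ is a uniformly distributed projection of rank $p/2$. Let $X$ consist of $n$ observations from $N(0,\Sigma_0)$, and put $W=XX^T$. Construct an orthogonal matrix $Q$ as follows.

- Its first $n$ columns are the ordered eigenvectors of $W$ with positive eigenvalues, given random signs.
- Its other columns are eigenvectors of the compression of $\Sigma_0$ to the null space of $W$. They are chosen uniformly within each eigenspace and listed in random order.

Suppose $(X,Q)$ is observed. Given $X$, the law of $(\Sigma_0,Q)$ is invariant under $(\Sigma_0,Q)\mapsto(G\Sigma_0G^T,GQ)$, for every orthogonal $G$ commuting with $W$. These $G$ act transitively on the possible values of $Q$. Hence $Q$ and $Q^T\Sigma_0Q$ are independent given $X$.

By construction, the conditional law of $Q^T\Sigma_0Q$ is invariant under sign changes, and under permutations of the last $p-n$ coordinates. So $E(\Sigma_0\mid X,Q)$ is diagonal in the basis $Q$, and its last $p-n$ eigenvalues are equal.

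Each eigenspace of $\Sigma_0$ meets the null space of $W$ in dimension at least $p/2-n\ge p/4$. Thus at least $p/4$ of the last ideal eigenvalues equal 1, and at least $p/4$ equal 2. Since $(a-1)^2+(a-2)^2\ge1/2$, identity (2.2) shows that the posterior mean has excess loss at least $p/8$. Every estimator therefore has average excess risk at least $p/8$.

*Hiding the hint in the data.* We use additive secret sharing, a standard cryptographic device. Given $\Sigma_0$, draw $x_1,\ldots,x_J$ independently from $N(0,\Sigma_0)$. For every $n$-element set $T\subset\{1,\ldots,J\}$, do the following independently.

1. Draw $Q_T$ as above from $\Sigma_0$ and $(x_i)_{i\in T}$.
2. Round $Q_T$ to a fixed finite $h$-net of the orthogonal group, whose points are labeled by a cyclic group.
3. Draw shares $(s_{i,T})_{i\in T}$ uniformly in the cyclic group, subject to their sum being that label.

The tag of $i$ is $(i,(s_{i,T})_{T\ni i})$. Fix an injection of the finite set of possible tags into $(0,h/2)$. Round $x_i$ to the grid $h\mathbb Z^p$ and add the encoded tag to the first coordinate, obtaining $z_i$. Let $F$ be the uniform distribution on $\{\pm z_i:i\le J\}$.

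An observation from $F$ reveals its tag, through the distance of its first coordinate from $h\mathbb Z$. If $n$ observations have distinct indices forming a set $T$, the rule $P_n$ adds their shares for $T$ and returns the rounded $Q_T$. Otherwise it returns $I$.

For every $T'\ne T$, at least one share is unobserved, so the observed shares for $T'$ are independent and uniform. When the indices are distinct, the sample is therefore a randomized function of $((x_i)_{i\in T},Q_T)$, and the lower bound above applies to it.

Keep $n$ and $p$ fixed, and let $J\to\infty$ and $h\to0$. The indices are distinct with probability tending to 1. The second and fourth moments of $F$ converge in probability to those of $N(0,\Sigma_0)$, so $F$ satisfies the stated conditions with probability tending to 1.

We may project any estimator onto $\{0\preceq D\preceq3I\}$ without increasing its loss, which makes all losses bounded. Averaged over those $F$ that satisfy the conditions, the excess risk is then at least $p/8-o(1)$, uniformly over estimators. Fix $J$ and $h$ so that this is at least $p/10$. □

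### S.3. *Proof of Theorem 4*

The laws of $Y$ and $Y^*$ are both invariant under right multiplication by orthogonal matrices. Their Gram matrices $YY^T$ and $Y^*Y^{*T}$ are Wishart, with $n$ and $n-k$ degrees of freedom. So the density of $Y^*$ relative to $Y$ is $w=(\det R)^{-k/2}/E(\det R)^{-k/2}$.

The determinant $\det(nR)$ is a product of independent $\chi^2_\nu$ variables, $n-p<\nu\le n$. Hence

$$Ew^2=\prod_{\nu=n-p+1}^n\frac{\Gamma(\nu/2-k)\Gamma(\nu/2)}{\Gamma(\nu/2-k/2)^2}\le\exp\Big(\frac{2k^2p}{n-p}\Big).$$

Here we used $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, and $\nu/2-k\ge(n-p)/4$. By the Cauchy–Schwarz inequality, the probability that the ideal loss for $P^*$ exceeds $t$ is at most the first term of the stated bound.

Given $Y^*$, each eigenvalue in (4.1) is its ideal value times a variable $\zeta_i\sim\chi_k^2/k$. By (2.3), the excess inverse Stein's loss is nonnegative, with mean

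$$\sum_iE(\zeta_i^{-1}-1+\log\zeta_i)\le\frac{2p}{k-2}.$$

By (2.2), the excess Frobenius loss has mean at most $2\|\Sigma\|_F^2/k$. Markov's inequality gives the second term. □

### S.4. *Proof of Theorem 6*

Put $q=p-n-1$ and $\sigma=n^{-4}$. Let

$$y=\begin{pmatrix}x\\h(\Lambda x+\sigma\xi)\end{pmatrix},$$

where $x\sim N(0,I_{n+1})$ and $\xi\sim N(0,I_q)$ are independent, and $h>0$ is chosen below. Then $\det\Sigma=(h\sigma)^{2q}$. Give the entries of $\Lambda$ independent standard normal priors.

Let $X$ and $\Xi$ collect the $n$ values of $x$ and $\xi$. Let $u=u(X)$ be a unit vector with $u^TX=0$. Put $w=\Lambda u$ and $\Lambda_0=\Lambda-wu^T$. Then $w\sim N(0,I_q)$ is independent of $(X,\Xi,\Lambda_0)$, and this triple determines $Y$. Set

$$t_n=q\log\sigma^{-2}-1.2q.$$

*The ideal loss.* Let $X^+=(X^TX)^{-1}X^T$ and $\widehat\Lambda=(\Lambda X+\sigma\Xi)X^+$. The matrix $h\widehat\Lambda$ is observable. The columns of

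$$\begin{pmatrix}-h\widehat\Lambda^T\\I_q\end{pmatrix}(I_q+h^2\widehat\Lambda\widehat\Lambda^T)^{-1/2}$$

are orthonormal and orthogonal to all the observations. Complete them to an eigenbasis $P_n$ of $S$.

Let $h\to0$ with $n$ fixed. The ideal eigenvalues for the other $n+1$ columns tend to 1. Since $\Lambda-\widehat\Lambda=wu^T-\sigma\Xi X^+$ and $X^+u=0$, those for the displayed columns satisfy

$$h^{-2}d_{ni}\to w_i^2+\sigma^2\|\Xi_iX^+\|^2+\sigma^2,$$

where $\Xi_i$ is the $i$th row of $\Xi$.

The quantity $\|X^+\|_F^2$ is a sum of $n$ reciprocals of $\chi^2_2$ variables, so it is at most $n^4$ with probability tending to 1. Likewise $\max_i\|\Xi_i\|^2\le n^2$ with probability tending to 1. For a small enough $h=h_n$, we thus have, with probability tending to 1,

$$L_S(\Sigma,\widehat\Sigma_{\mathrm{Ideal},n})\le q\log\sigma^{-2}+\sum_{i\le q}\log(w_i^2+2n^{-2})+1.$$

Now $E\log w_1^2=-1.270\ldots$, so $E\log(w_1^2+\eta)<-1.25$ for some fixed $\eta>0$. By the law of large numbers, the ideal loss is at most $t_n$ with probability tending to 1.

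*The loss of any estimator.* Put $T=(-\Lambda_0,\ h^{-1}I_q)$ and $G=(T\widehat\Sigma T^T)^{-1}$. Then $G$ is independent of $w$, and $T\Sigma T^T=ww^T+\sigma^2I$. The loss $L_S$ is twice a Kullback–Leibler divergence between normal laws, so applying $T$ cannot increase it. This gives

$$L_S(\Sigma,\widehat\Sigma)\ge Z+(q-1)\log\sigma^{-2}-\log(\|w\|^2+\sigma^2),$$

where $Z=w^TGw-\log\det G-q$.

Let $g_j$ be the eigenvalues of $G$. For $0<\lambda<1/2$,

$$E(e^{-\lambda Z}\mid G)=\prod_j(1+2\lambda g_j)^{-1/2}g_j^\lambda e^\lambda\le e^{2\lambda^2q}.$$

Indeed, each factor is largest at $g_j=(1-2\lambda)^{-1}$, where its logarithm is $\lambda+\frac12(1-2\lambda)\log(1-2\lambda)\le2\lambda^2$. Taking $\lambda=1/40$ gives $P(Z\le-0.1q)\le e^{-q/800}$.

So, with probability tending to 1 uniformly over estimators,

$$L_S(\Sigma,\widehat\Sigma)\ge t_n+1.1q-O(\log n)\ge t_n+p-n.$$

Under the prior, both conclusions hold together with probability at least $1-\alpha_n$, where $\alpha_n\to0$ does not depend on the estimator. They therefore do so for some fixed $\Lambda$. □

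### S.5. *Proof of Proposition 7*

Write $\Omega=\Sigma^{-1}$ and $V=(v_1,\ldots,v_k)$. On pairs $(W^*,V)$ with $W^*$ positive definite, consider the density proportional to

$$(\det W^*)^{(n-k-p-1)/2}\exp\Big\{-\frac12\operatorname{tr}(\Omega W^*)-\frac12\sum_rv_r^T(\Omega+n\beta_rW^{*-1})v_r\Big\}.\tag{S.4}$$

It is integrable because $n-k\ge p$. With $S^*=W^*/n$, the conditional law of $V$ is as in (ii). Integrating out $v_r$ contributes a factor proportional to $(\det W^*)^{1/2}\det(\Omega S^*+\beta_rI)^{-1/2}$. So $W^*$ has the Wishart law with $n$ degrees of freedom, reweighted as in (i).

Change variables to $W=W^*+VV^T$ and $U=(u_1,\ldots,u_k)=W^{-1/2}V$. The Jacobian is $(\det W)^{k/2}$, and $W^*=W^{1/2}(I-UU^T)W^{1/2}$. The density becomes the product of

$$(\det W)^{(n-p-1)/2}e^{-\operatorname{tr}(\Omega W)/2}$$

and

$$\det(I-UU^T)^{(n-k-p-1)/2}\exp\Big\{-\frac n2\sum_r\beta_ru_r^T(I-UU^T)^{-1}u_r\Big\}\mathbf 1_{\{\|U\|<1\}}.\tag{S.5}$$

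Thus $W$ has the law of $YY^T$, and $U$ is independent of $W$ with a law free of $\Sigma$.

To carry out the split, take $W=YY^T$ and draw $U$ from (S.5). Set $V=W^{1/2}U$ and $Y^*=(W-VV^T)^{1/2}O$, where $O$ is an independent, uniformly distributed $p\times n$ matrix with orthonormal rows. The conditional law of $Y^*$ given its Gram matrix is the same as that of $Y$. This proves (i) and (ii). □

### S.6. *Proof of Theorem 8*

For bounded $p$, take $T_j=0$ and enlarge $C$. We may therefore assume that $p$ is large. Put

$$\eta=\frac{\log(2M)}p,\qquad k=\max\Big\{1,\Big\lfloor\tfrac14\sqrt{\log(1/\eta)}\Big\rfloor\Big\},\qquad\beta_r=rke^{2k}.$$

Then $k\le n-p$. Let $\mathbb Q_\Sigma$ be the law of $(Y,V)$ under which $Y$ is an exact Gaussian sample and $V$ given $Y$ is as in Proposition 7(ii).

*Step 1. The split nearly produces $\mathbb Q_\Sigma$.* Write $R=ZZ^T/n$, where $Z$ is standard Gaussian, and let $f(Z)=-\frac12\sum_r\log\det(R+\beta_rI)$. Since $x/(x+\beta)^2\le1/(4\beta)$,

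$$\|\nabla f\|_F\le\sum_rn^{-1}\|(R+\beta_rI)^{-1}Z\|_F\le\sum_r\frac1{2\sqrt{\beta_r}}\le e^{-k}.$$

For an $\ell$-Lipschitz function of a standard Gaussian vector, $Ee^{\lambda(f-Ef)}\le e^{\lambda^2\ell^2/2}$ [Boucheron, Lugosi and Massart (2013), Theorem 5.5]. Together with $Ee^f\ge e^{Ef}$, this bounds the chi-squared divergence of $Y^*$ from $Y$ by $\exp(2e^{-2k})-1\le4e^{-2k}$. So the law of $(Y^*,V)$ is within $e^{-k}$ of $\mathbb Q_\Sigma$ in total variation.

*Step 2. Validation under $\mathbb Q_\Sigma$.* Define

$$\gamma_r=(-1)^{r-1}\binom kr\Big(1+\frac{\beta_r}9\Big)^k,\qquad\widehat V=\sum_r\gamma_rv_rv_r^T.$$

These coefficients satisfy

$$\sum_r\gamma_r\frac x{x+\beta_r}=1-\psi(x),\qquad\psi(x)=\Big(1-\frac x9\Big)^k\prod_r\frac{\beta_r}{x+\beta_r}.\tag{S.6}$$

Indeed, the rational function $\{1-\psi(x)\}/x$ vanishes at infinity, has no pole at 0, and has a simple pole with residue $\gamma_r$ at each $-\beta_r$. Also,

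$$\bar\gamma:=\sum_r|\gamma_r|\le(2+k^2e^{2k})^k\le e^{4k^2}\le e^4\eta^{-1/4}.$$

Given $Y$, the covariance matrix of $v_r$ is $\Sigma^{1/2}R(R+\beta_rI)^{-1}\Sigma^{1/2}\preceq I$. By (S.6),

$$E(\widehat V\mid Y)-\Sigma=-\Sigma^{1/2}\psi(R)\Sigma^{1/2}.$$

The singular values of $Z$ lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. Put $a=(1-\sqrt c)^2/4$. Outside an event of probability $2e^{-an/2}$, the spectrum of $R$ lies in $[a,9]$, and then $\|\psi(R)\|\le(1-a/9)^k$. In all cases $\|\psi(R)\|\le1+\bar\gamma$.

Given $Y$, the centered quadratic form $v_r^TA_jv_r-E(v_r^TA_jv_r\mid Y)$ has log moment generating function at most $2p\lambda^2$ for $|\lambda|\le1/4$. Taking $\lambda=\sqrt\eta/4$, its maximum absolute value over $j$ has mean at most

$$\log(2M)/\lambda+2p\lambda\le5p\sqrt\eta.$$

Adding the bias and the fluctuation, and using $\eta\ge(\log2)/p$, we obtain

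$$E_{\mathbb Q_\Sigma}\max_j|\operatorname{tr}\{A_j(\widehat V-\Sigma)\}|\le\Delta:=Cp\{(1-a/9)^k+\eta^{1/4}\}.\tag{S.7}$$

*Step 3. Removing $V$.* Fix a finitely supported prior on $\{\|\Sigma\|\le1\}$, and let $\mathbb Q$ be the resulting law of $(\Sigma,Y,V)$. Put

$$\overline\Sigma=E_{\mathbb Q}(\Sigma\mid Y),\qquad\widetilde\Sigma=E_{\mathbb Q}(\Sigma\mid Y,V)=:m(Y,V).$$

By Proposition 7, $m(Y^*,V)$ is a randomized estimator based on $Y$ alone. Its Bayes Frobenius risk is therefore at least that of $\overline\Sigma$. All these losses lie in $[0,p]$, so Step 1 gives

$$E_{\mathbb Q}\|\overline\Sigma-\Sigma\|_F^2\le E_{\mathbb Q}\|\widetilde\Sigma-\Sigma\|_F^2+pe^{-k}.$$

By orthogonality of conditional expectations, $E_{\mathbb Q}\|\widetilde\Sigma-\overline\Sigma\|_F^2\le pe^{-k}$.

By Jensen's inequality, the bound (S.7) holds under $\mathbb Q$ with $\widetilde\Sigma$ in place of $\Sigma$. Write

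$$\Sigma-\overline\Sigma=(\Sigma-\widehat V)+(\widehat V-\widetilde\Sigma)+(\widetilde\Sigma-\overline\Sigma).$$

Since $\|A_j\|_F\le\sqrt p$, it follows that

$$E\max_j|\operatorname{tr}\{A_j(\Sigma-\overline\Sigma)\}|\le2\Delta+pe^{-k/2}.\tag{S.8}$$

Only $\Sigma$ and $Y$ appear in (S.8). By the choice of $k$, its right side is at most the bound in the theorem.

*Step 4. Removing the prior.* Let $\mathcal T$ be the set of measurable maps from $\mathbb R^{p\times n}$ to $[-p,p]^M$. It is convex and weakly compact in $L^2$ of the standard Gaussian measure. For each $\Sigma$, the risk $E\max_j|T_j-\operatorname{tr}(\Sigma A_j)|$ is convex and norm continuous on $\mathcal T$, hence weakly lower semicontinuous.

For any finite set of matrices $\Sigma$, the minimax theorem of Sion (1958) and (S.8) give a $T\in\mathcal T$ that meets the bound on that set. By compactness, a single $T$ meets it for all $\Sigma$ with $\|\Sigma\|\le1$. □

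## REFERENCES

AARONSON, S., CHEN, X., HAZAN, E., KALE, S. and NAYAK, A. (2018). Online learning of quantum states. *Adv. Neural Inf. Process. Syst.* **31**.

ABADIR, K. M., DISTASO, W. and ŽIKEŠ, F. (2014). Design-free estimation of variance matrices. *J. Econometrics* **181** 165–180.

arXiv:2612.09201 (2026). Eigenstate thermalization hypothesis for sample covariance matrices with general covariance.

AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

BARTZ, D. (2016). Cross-validation based nonlinear shrinkage. arXiv:1611.00798.

BHATIA, R. (1997). *Matrix Analysis*. Springer, New York.

BICKEL, P. J. and LEVINA, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36** 199–227.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press, Oxford.

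DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

DHARAMSHI, A., NEUFELD, A., GAO, L. L., BIEN, J. and WITTEN, D. (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

DHARAMSHI, A., NEUFELD, A., GAO, L. L., WITTEN, D. and BIEN, J. (2025). Thinning a Wishart random matrix. arXiv:2502.09957.

FAN, J., LIAO, Y. and MINCHEVA, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. Ser. B* **75** 603–680.

FRIEDMAN, J., HASTIE, T. and TIBSHIRANI, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9** 432–441.

HARDT, M. and ROTHBLUM, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In *Proc. 51st IEEE Symposium on Foundations of Computer Science* 61–70.

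LAM, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* **44** 928–953.

LAMRANI, L., BONGIORNO, C. and POTTERS, M. (2025). Optimal data splitting for holdout cross-validation in large covariance matrix estimation. arXiv:2503.15186.

LAMRANI, L., COLLINS, B. and BOUCHAUD, J.-P. (2025). Holdout cross-validation for large non-Gaussian covariance matrix estimation using Weingarten calculus. arXiv:2509.13923.

LEDOIT, O. and PÉCHÉ, S. (2011). Eigenvectors of some large sample covarian
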